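# A SHORT PROOF OF THE CONSISTENCY OF THE MULTIVARIATE RUNS TEST

Claude

*Autonomous unpublished manuscript*

Take independent samples of sizes $m$ and $n$ from arbitrary densities $f$ and $g$ on $\mathbb R^d$, and let $R_{m,n}$ count the between-sample edges in the Euclidean minimal spanning tree of the pooled data. Henze and Penrose showed that $R_{m,n}/(m+n)$ tends almost surely to an explicit integral as $m+n\to\infty$ with $m/(m+n)\to p\in(0,1)$. We prove their theorem in full from one exchange inequality for minimal spanning trees, Lusin's theorem and the bounded differences inequality. The proof uses no Poisson process and no infinite spanning forest, and it never compares the trees on two different point sets. Consistency of the permutation test against every fixed alternative, in the same regime, follows without a central limit theorem.

*AMS subject classifications.* Primary 62H15; secondary 62G10, 60F15.

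*Key words and phrases.* Two-sample problem, minimal spanning tree, Friedman–Rafsky test, Henze–Penrose divergence, bounded differences.

## 1. Introduction and results

Let $f$ and $g$ be probability densities on $\mathbb R^d$, $d\ge1$. Let $X_1,X_2,\dots,Y_1,Y_2,\dots$ be independent random vectors, each $X_i$ having density $f$ and each $Y_j$ having density $g$. One observes $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, and wishes to test the hypothesis $H_0\colon f=g$. Throughout, $N=m+n$.

A *minimal spanning tree* (MST) on a finite set $S\subset\mathbb R^d$ is a tree with vertex set $S$ whose total Euclidean edge length is as small as possible. With probability one the distances between the observations are positive and distinct, so the pooled sample has exactly one MST. Write $R_{m,n}$ for the number of its edges that join an $X_i$ to a $Y_j$. The *multivariate runs test* of Friedman and Rafsky [9] rejects $H_0$ when $R_{m,n}$ is small. Henze and Penrose ([11], Theorem 2) established its universal consistency by finding the almost sure limit of $R_{m,n}/N$. Our purpose is to give a short proof of that theorem. The asymptotic normality of $R_{m,n}$ under $H_0$, a separate result of [11], is neither used nor reproved here.

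The proof in [11] approximates the sample near a Lebesgue point by a homogeneous Poisson process, and applies the results of Aldous and Steele [1] on the minimal spanning forest of that process. It also Poissonizes the sample sizes, returns to fixed sizes by Lee's add and delete algorithm [14], and obtains almost sure convergence from a theorem of Henze and Voigt [12].

Later treatments of the MST rest on similar foundations. Arias-Castro and Pelletier [2] simplify the central proposition of [11] for graphs satisfying certain hypotheses, but refer to [11] both for these hypotheses in the case of the MST and for the rest of the argument. Bhattacharya [4] obtains a weak law for Poissonized samples by the theory of stabilizing graphs. Huang and Sen [13] prove a strong law for a degree-weighted statistic, under assumptions which are checked for the MST in [8], again by stabilization. For short Hamiltonian paths, Ghoshal, Dawn, Roy and Ghosh [10] derive the limit of [11] from a bound on the number of long edges. This is close in spirit to what we do, although for the MST they appeal to [11].

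Fix $p\in(0,1)$, put $q=1-p$, and define

$$H=2pq\int\frac{f(x)g(x)}{pf(x)+qg(x)}\,dx,$$

with $0/0$ read as $0$.

**THEOREM 1.** *For any densities $f$ and $g$, as $N\to\infty$ with $m/N\to p$,*

$$\frac{R_{m,n}}{N}\to H\quad\text{almost surely}.\tag{1}$$

*Moreover, for each $\varepsilon>0$ there are $\gamma>0$ and $N_0<\infty$, depending on $\varepsilon,f,g$ and $p$, such that*

$$P\big[\,|R_{m,n}/N-H|>6\varepsilon\,\big]\le\exp(-\varepsilon^2N/9^d)\tag{2}$$

*whenever $N\ge N_0$ and $|m/N-p|\le\gamma$.*

To calibrate the test, hold the pooled sample fixed, choose $m$ of its points uniformly at random to act as the first sample, and call the resulting statistic $R^*_{m,n}$. The *permutation p-value* is the probability, given the data, that $R^*_{m,n}\le R_{m,n}$.

**COROLLARY 1.** *If $f$ and $g$ differ on a set of positive Lebesgue measure, then the permutation p-value tends to zero almost surely as $N\to\infty$ with $m/N\to p$. In particular, the power of the permutation test at any fixed level $\alpha\in(0,1)$ tends to one.*

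**REMARK 1.** Three observations replace the machinery described above. First, once a tree is rooted, its edges correspond one-to-one to the vertices other than the root. A sum over edges thus becomes a sum over points, and the local mean degree never has to be found. Second, the number of edges of length at least $\delta$ within a bounded set has a deterministic bound, free of $N$, so nothing needs to be known about the tree at the scale $N^{-1/d}$. Third, two samples of fixed sizes arise from one sample from a mixture by conditioning on an event of probability $e^{-o(N)}$. An exponential bound survives this conditioning, and so yields the fixed sample sizes and the almost sure convergence in one step.

**REMARK 2.** The individual tools are known. The random marks and the function $h$ below are those of [11]. Part (a) of Lemma 1 is classical (see [1], Lemma 4). Part (b) is a form of the fact, familiar in computational geometry, that at most one MST edge joins two well-separated sets (cf. [5]). We prove both. The use of a degree bound to pass from continuous to measurable functions goes back to Stone's work on nearest neighbors [17], and Lusin's theorem serves this purpose in [3] and [6]. The binomial estimate (8) comes from the method of types ([7], Section 11.1).

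## 2. Proof of Theorem 1

Set $K=3^d$. We quote two standard results.

*Lusin's theorem* ([16], Theorems 2.18 and 2.24). If $\mu$ is a Borel probability measure on $\mathbb R^d$, $\eta$ is a bounded Borel function and $t>0$, then there is a compact set $A$ with $\mu(A^c)\le t$ such that the restriction of $\eta$ to $A$ is continuous.

*The bounded differences inequality* ([15], Lemma 1.2). If $F$ is a measurable function of $N$ independent random elements, and altering any one of them changes $F$ by at most $K$, then for every $\varepsilon>0$,

$$P\big[\,|F-EF|\ge\varepsilon N\,\big]\le2\exp(-2\varepsilon^2N/K^2).\tag{3}$$

All the geometry we need is in the following deterministic lemma.

**LEMMA 1.** *Let $\mathscr T$ be an MST on a finite set $S\subset\mathbb R^d$.*

(a) *Every vertex of $\mathscr T$ has degree at most $K$.*

(b) *For each bounded $A\subset\mathbb R^d$ and each $\delta>0$ there is a finite $M=M(A,\delta)$, not depending on $S$, such that at most $M$ edges of $\mathscr T$ have both ends in $A$ and length at least $\delta$.*

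**PROOF.** Any two distinct edges $\{x,y\}$ and $\{x',y'\}$ of $\mathscr T$, which may share a vertex, satisfy

$$|x-y|\le\max\big(|x-x'|,\,|y-y'|\big).\tag{4}$$

Indeed, deleting $\{x,y\}$ splits $\mathscr T$ into two components, one of which contains both $x'$ and $y'$. If this is the component of $y$, then adding $\{x,x'\}$ restores a spanning tree. If it is the component of $x$, then adding $\{y,y'\}$ does so. By minimality, the added edge is no shorter than the deleted one.

(a) Let $y$ and $y'$ be distinct neighbors of $x$. By (4) with $x'=x$, and by symmetry, $|y-y'|$ is at least as large as both $|x-y|$ and $|x-y'|$. The two edges therefore make an angle of at least $\pi/3$ at $x$. So the unit vectors pointing from $x$ to its neighbors are at mutual distance at least $1$. The open balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^d$ of them.

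(b) Partition $A$ into finitely many sets, say $k$, each of diameter less than $\delta$. By (4), two distinct edges of length at least $\delta$ cannot join the same pair of these sets. Take $M=k^2$. □

We first prove the theorem for a sample from a mixture. Let $(Z_1,\xi_1),\dots,(Z_N,\xi_N)$ be independent and identically distributed, as follows. With probability $p$ the *mark* $\xi_i$ is $1$ and $Z_i$ is drawn from $f$. Otherwise $\xi_i=0$ and $Z_i$ is drawn from $g$. Let $\mathscr T_N$ be the MST on $\{Z_1,\dots,Z_N\}$, and let $R'_N$ be the number of its edges whose ends have different marks.

**PROPOSITION 1.** *For each $\varepsilon>0$ and all sufficiently large $N$,*

$$P\big[\,|R'_N/N-H|>6\varepsilon\,\big]\le6\exp(-2\varepsilon^2N/K^2).$$

**PROOF.** The $Z_i$ have density $\phi=pf+qg$. Put $\eta=pf/\phi$, a function with values in $[0,1]$. Given $Z_1,\dots,Z_N$, the marks are independent, and $\xi_i=1$ with probability $\eta(Z_i)$. Points at $x$ and $y$ thus have different marks with probability

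$$h(x,y)=\eta(x)(1-\eta(y))+\eta(y)(1-\eta(x)).$$

Note that $Eh(Z_1,Z_1)=\int2\eta(1-\eta)\phi=H$, and that

$$|h(x,y)-h(x,x)|=|1-2\eta(x)|\,|\eta(y)-\eta(x)|\le|\eta(y)-\eta(x)|.\tag{5}$$

By Lusin's theorem, choose a compact set $A$, with $P[Z_1\notin A]\le\varepsilon/K$, such that the restriction of $\eta$ to $A$ is continuous. By uniform continuity, choose $\delta>0$ such that $|\eta(x)-\eta(y)|\le\varepsilon$ for all $x,y\in A$ with $|x-y|<\delta$. Let $M=M(A,\delta)$, and set

$$U=E[R'_N\mid Z_1,\dots,Z_N],\qquad V=\sum_{i=1}^Nh(Z_i,Z_i),\qquad W=K\sum_{i=1}^N\mathbf 1\{Z_i\notin A\}.$$

Then $EV=NH$ and $EW\le\varepsilon N$.

Root $\mathscr T_N$ at $Z_1$. For $i\ge2$, let $Z_{a(i)}$ be the neighbor of $Z_i$ on its path to the root. The pairs $\{Z_i,Z_{a(i)}\}$, $2\le i\le N$, list each edge exactly once, so $U=\sum_{i=2}^Nh(Z_i,Z_{a(i)})$. Hence by (5),

$$|U-V|\le1+\sum_{i=2}^N|\eta(Z_i)-\eta(Z_{a(i)})|\le1+W+M+\varepsilon N.\tag{6}$$

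For the second inequality, apply Lemma 1. At most $W$ edges have an end outside $A$, and at most $M$ of the others have length at least $\delta$. Each edge of these two kinds contributes at most $1$ to the sum, and each remaining edge contributes at most $\varepsilon$.

Altering one mark changes $R'_N$ by at most $K$, by Lemma 1(a). Altering one $Z_i$ changes each of $V$ and $W$ by at most $K$. Apply (3) to $R'_N$ conditionally on $Z_1,\dots,Z_N$, and to $V$ and $W$ unconditionally. We find that outside an event of probability at most $6\exp(-2\varepsilon^2N/K^2)$,

$$|R'_N-U|\le\varepsilon N,\qquad|V-NH|\le\varepsilon N,\qquad W\le2\varepsilon N.$$

Together with (6), these bounds give $|R'_N-NH|\le5\varepsilon N+M+1$. This is at most $6\varepsilon N$ once $N\ge(M+1)/\varepsilon$. □

**PROOF OF THEOREM 1.** Let $B_N=\xi_1+\dots+\xi_N$. Given any sequence of marks with exactly $m$ ones, the points marked $1$ and the points marked $0$ form independent samples of sizes $m$ and $n$ from $f$ and $g$. So the conditional law of $R'_N$ given $B_N=m$ is the law of $R_{m,n}$. By Proposition 1, for large $N$,

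$$P\big[\,|R_{m,n}/N-H|>6\varepsilon\,\big]\le\frac{6\exp(-2\varepsilon^2N/K^2)}{P[B_N=m]}.\tag{7}$$

Put $s=m/N$. The binomial distribution with parameters $N$ and $s$ has its mode at $m$, so $\binom Nm s^m(1-s)^n\ge1/(N+1)$. Therefore

$$P[B_N=m]=\binom Nm p^mq^n\ge\frac{e^{-NI(s)}}{N+1},\qquad I(s):=s\log\frac sp+(1-s)\log\frac{1-s}q.\tag{8}$$

Since $I$ is continuous and $I(p)=0$, there is $\gamma>0$ such that $I(s)\le\varepsilon^2/(2K^2)$ for $|s-p|\le\gamma$. Also $6(N+1)\le\exp(\varepsilon^2N/(2K^2))$ for large $N$. Substituting (8) into (7) now gives (2).

Fewer than $N$ pairs of positive integers $(m,n)$ have sum $N$. Hence the probabilities in (2) have a finite sum over all pairs with $N\ge N_0$ and $|m/N-p|\le\gamma$. By the Borel–Cantelli lemma, almost surely only finitely many of these pairs satisfy $|R_{m,n}/N-H|>6\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (1). □

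## 3. The permutation test

The two estimates (3) and (8) also control the permutation distribution.

**PROOF OF COROLLARY 1.** Since $E\eta(Z_1)=p$,

$$H=2E\big[\eta(Z_1)(1-\eta(Z_1))\big]=2pq-2\operatorname{Var}\eta(Z_1).$$

If the variance were zero, then $pf=p\phi$ almost everywhere, and so $f=g$ almost everywhere. Thus $\varepsilon:=(2pq-H)/3$ is positive. By (1), almost surely we have, for all large $N$,

$$R_{m,n}\le(H+\varepsilon)N\le2pq(N-1)-\varepsilon N.\tag{9}$$

Hold the data fixed, and give the vertices of their MST independent marks, each equal to $1$ with probability $p$ and to $0$ otherwise. The number of edges whose ends have different marks has mean $2pq(N-1)$, and it satisfies (3) by Lemma 1(a). Conditionally on there being exactly $m$ ones, it has the law of $R^*_{m,n}$. So whenever (9) holds, the permutation p-value is at most

$$\frac{2\exp(-2\varepsilon^2N/K^2)}{P[B_N=m]},$$

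which tends to zero by (8). The assertion about power follows by bounded convergence. □

## REFERENCES

[1] ALDOUS, D. and STEELE, J. M. (1992). Asymptotics for Euclidean minimal spanning trees on random points. *Probab. Theory Related Fields* **92** 247–258.

[2] ARIAS-CASTRO, E. and PELLETIER, B. (2016). On the consistency of the crossmatch test. *J. Statist. Plann. Inference* **171** 184–190.

[3] AZADKIA, M. and CHATTERJEE, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* **49** 3070–3102.

[4] BHATTACHARYA, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* **48** 2879–2903.

[5] CALLAHAN, P. B. and KOSARAJU, S. R. (1993). Faster algorithms for some geometric graph problems in higher dimensions. In *Proc. Fourth ACM–SIAM Symposium on Discrete Algorithms* 291–300.

[6] CHATTERJEE, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* **116** 2009–2022.

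[7] COVER, T. M. and THOMAS, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken, NJ.

[8] DEB, N., GHOSAL, P. and SEN, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

[9] FRIEDMAN, J. H. and RAFSKY, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* **7** 697–717.

[10] GHOSHAL, S., DAWN, T., ROY, A. and GHOSH, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

[11] HENZE, N. and PENROSE, M. D. (1999). On the multivariate runs test. *Ann. Statist.* **27** 290–298.

[12] HENZE, N. and VOIGT, B. (1992). Almost sure convergence of certain slowly changing symmetric one- and multi-sample statistics. *Ann. Probab.* **20** 1086–1098.

[13] HUANG, Z. and SEN, B. (2022). A kernel measure of dissimilarity between $M$ distributions. arXiv:2210.00634.

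[14] LEE, S. (1997). The central limit theorem for Euclidean minimal spanning trees I. *Ann. Appl. Probab.* **7** 996–1020.

[15] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989. London Math. Soc. Lecture Note Ser.* **141** 148–188. Cambridge Univ. Press.

[16] RUDIN, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[17] STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.
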